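\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\fat}{fat}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Online Learning of Pure States is as Hard as Searching a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meyer, Adhikary, Guo and Rebentrost showed that the sequential fat-shattering dimension of $n$-qubit pure states is $\Omega(n/\delta^\eta)$ at scale $\delta=2^{-n/\eta}$, for every $0<\eta<2$. We give a half-page proof that uses no outside result. The relative phases of a state can be varied independently, so the acceptance probabilities of $2^n-1$ fixed measurements fill a cube, and the theorem follows by counting grid points in that cube. The resulting bound is explicit and holds for all $n$ and $\delta$. By separate arguments, we show (i) that it is optimal up to an absolute constant when $\delta\le2^{-n/2}$, so that the theorem fails at $\eta=2$, and (ii) that for $\eta>2$ pure states have dimension $\Theta(n/\delta^2)$, even offline.
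\end{abstract}

\section{Introduction}

A quantum state on $n$ qubits has exponentially many parameters, and estimating all of them takes exponentially many copies. A promise that the state is pure lowers this cost considerably \citep{haah}. Predicting measurement outcomes is much cheaper than reconstructing the state: if the measurements are drawn from a fixed distribution, a number of examples linear in $n$ suffices \citep{aaronson07}.

\citet{achkn} let an adversary choose the measurements one at a time. The difficulty of this online problem at accuracy $\delta$ is described by the sequential fat-shattering dimension, which they bounded by $O(n/\delta^2)$. \citet{magr} asked whether purity helps here too. Their main theorem (Theorem~4.1 in the NeurIPS version) states that pure states have dimension $\Omega(n/\delta^\eta)$ at scale $\delta=2^{-n/\eta}$, for every $0<\eta<2$. Its proof gives a formula for every node of a nested tree and a state for every path, and then computes the margin at each node. This suggests a question:

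\begin{center}
\textit{Can the lower bound be read off from the set of pure states, without writing down a tree?}
\end{center}

It can. Put $N=2^n$, give half of the weight of a state to $\ket0$, and spread the rest evenly over the other basis vectors, with arbitrary phases. Interference with $\ket0$ reads each phase separately. Hence $N-1$ acceptance probabilities range independently over an interval of length $1/\sqrt{N-1}$. The dimension is at least the number of times that a grid of spacing $\delta$ in this cube can be halved.

\subsection{Main Contributions}

\textbf{A short proof of the pure state lower bound:} Theorem~\ref{thm:main} recovers the theorem of \citet{magr} for every $0<\eta<2$ and every $n\ge1$, with the constant $(2-\eta)/(8\eta)$. The whole proof is Appendix~\ref{app:main}. It consists of one identity, one induction and one count, and depends on nothing else in this paper beyond the definitions.

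\medskip\noindent
\textbf{The remaining scales:} Section~\ref{sec:ext} shows that the short proof loses only a constant factor and that the condition $\eta<2$ is necessary. It also gives the order $n/\delta^2$ at coarser scales for the offline dimension, a question left open in the conclusion of \citet{magr}.

\subsection{Related Works}

\textbf{The original proof:} The closest work, and the only earlier proof of the theorem that we know, is Appendix~G of \citet{magr}. We use their measurements and their idea of running a binary search on each one. Our simplification is to vary phases in place of real amplitudes, which makes both the normalization and the quadratic part of each probability constant. Remark~\ref{rem:compare} lists the steps that disappear.

\medskip\noindent
\textbf{Existing tools and bounds:} Turning a cube of values into a shattered tree by binary search is a standard device; \citet{bgmm} use it for linear classes on $\ell_p$ balls. We claim no novelty for it. The $\Omega(\sqrt{nT})$ regret bound for the $L_1$ loss comes from the classical experts problem \citep{ahk,achkn}, and \citet[Corollary~4.4]{bl} prove it with computational basis states. That argument concerns regret and does not give the dimension bound. The sources of the ideas in Section~\ref{sec:ext} are given there.

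\section{Preliminaries}

\subsection{Quantum States and Measurements}

Throughout, $n\ge1$, $N=2^n$, and logarithms are in base $2$. The standard basis of $\mathbb C^N$ is $\ket0,\dots,\ket{N-1}$. The sample space $\cX$ is the set of two-outcome measurements, that is, Hermitian $N\times N$ matrices with spectrum in $[0,1]$. A pure state is a unit vector $\ket\psi$, and $E\in\cX$ accepts it with probability $h_\psi(E)=\bra\psi E\ket\psi$. Our hypothesis class is $\cH=\{h_\psi:\|\psi\|=1\}$.

\subsection{Online Learning of Quantum States}

In round $t\in[T]$, the learner chooses a hypothesis $h_t$, possibly at random, and the adversary supplies a measurement $E_t$ and a label $y_t\in[0,1]$. The label is hidden until $h_t$ has been chosen. The regret for the $L_1$ loss is
\[
\sum_{t=1}^T|h_t(E_t)-y_t|-\inf_{h\in\cH}\sum_{t=1}^T|h(E_t)-y_t|,
\]
and $\mathcal V_T$ denotes the minimax value of its expectation.

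\subsection{Sequential fat-shattering dimension}

A tree of depth $T$ assigns a measurement $\mathbf x_t(\epsilon_{<t})\in\cX$ and a threshold $\mathbf v_t(\epsilon_{<t})\in\mathbb R$ to every $t\in[T]$ and every prefix $\epsilon_{<t}\in\{\pm1\}^{t-1}$.

\begin{definition}[\citealp{rst}]
A class $\cG$ of functions on $\cX$ \emph{$\delta$-shatters} the tree if for every $\epsilon\in\{\pm1\}^T$ some $h\in\cG$ satisfies
\[
\epsilon_t\big[h(\mathbf x_t(\epsilon_{<t}))-\mathbf v_t(\epsilon_{<t})\big]\ge\delta/2
\qquad\text{for all }t\in[T].
\]
The largest depth of a $\delta$-shattered tree is $\sfat_\delta(\cG,\cX)$. Allowing only trees whose labels depend on $t$ alone gives the offline dimension $\fat_\delta(\cG,\cX)\le\sfat_\delta(\cG,\cX)$.
\end{definition}

\section{Lower Bounds from a Cube of Probabilities}

\textbf{Intuition of the proof:} The moduli of the amplitudes of a state are tied together by normalization, while the phases are free. If each measurement sees only one phase, the possible answers form a product set. Half of a product set, cut along one coordinate, is again a product set. So the only quantity to keep track of is the number of points that remain.

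\subsection{Learning relative phases}

Put $d=N-1$. For $j\in[d]$, let $E_j\in\cX$ be the projector onto $(\ket0+\ket j)/\sqrt2$.

\begin{lemma}\label{lem:cube}
There is a closed interval $I$ of length $1/\sqrt d$ such that every point of $I^d$ equals $(h(E_1),\dots,h(E_d))$ for some $h\in\cH$.
\end{lemma}

\subsection{Learning a point of a grid}

A \emph{$\delta$-grid} is a product $S_1\times\dots\times S_d$ of finite subsets of $\mathbb R$, in each of which distinct elements are at least $\delta$ apart.

\begin{lemma}\label{lem:grid}
Let $\cG\subseteq\cH$. If $\{(h(E_1),\dots,h(E_d)):h\in\cG\}$ is a $\delta$-grid with $2^D$ points, where $D\ge0$ is an integer, then $\sfat_\delta(\cG,\cX)\ge D$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:main}.

\section{Learning Pure States is as Hard as Searching a Cube}

Placing a grid inside the cube gives the main theorem.

\begin{theorem}\label{thm:main}
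Let $\cX$ be the set of two-outcome measurements on $n\ge1$ qubits, and let $\cH$ be the class of pure states. For every $\delta>0$,
\begin{equation}\label{eq:main}
\sfat_\delta(\cH,\cX)\ge(N-1)\left\lfloor\log\Big(1+\frac1{\delta\sqrt{N-1}}\Big)\right\rfloor .
\end{equation}
In particular, for every $0<\eta<2$ and $\delta=2^{-n/\eta}$,
\[
\sfat_\delta(\cH,\cX)\ge\frac{2-\eta}{8\eta}\cdot\frac n{\delta^\eta}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}\label{rem:compare}
\citet[Appendix~G]{magr} store the signs of a path in real amplitudes $a_j$, so that $E_j$ accepts with probability $\frac14+\frac{a_j}{\sqrt2}+\frac{a_j^2}2$. Three parts of their argument have no counterpart here.
\begin{enumerate}
\item They reserve a coordinate to restore the norm. Our states are unit vectors for every choice of phases.
\item They shift the thresholds to cancel $a_j^2/2$. As printed, this makes a threshold depend on signs that come after its node, which the definition of a tree does not allow. The step can be repaired using monotonicity in $a_j$. With phases the term is constant, and there is nothing to cancel.
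\item They index nodes by block and offset, express thresholds and amplitudes as signed dyadic sums, and bound the tails of those sums. Here the margin is half the grid spacing by construction.
\end{enumerate}
\end{remark}

\citet[Corollary~4.2]{magr} also state a regret bound. For the $L_1$ loss it needs no dimension estimate, and we include the known direct argument for completeness.

\begin{proposition}[see \citealp{bl}]\label{prop:regret}
For $T\ge n$, pure states satisfy $\mathcal V_T\ge\sqrt{nT/24}$.
\end{proposition}

The proof is in Appendix~\ref{app:regret}. The order matches the $O(\sqrt{nT})$ bound for learning mixed states \citep[Theorem~2]{achkn}.

\section{Extensions to Other Scales}\label{sec:ext}

\subsection{A matching upper bound at fine scales}

The cube uses only $N-1$ measurements. When $\delta\le N^{-1/2}$, all the others together improve the bound by at most a constant factor.

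\begin{theorem}\label{thm:upper}
For $0<\delta\le N^{-1/2}$,
\[
\frac N4\log\Big(1+\frac1{\delta\sqrt N}\Big)\le\sfat_\delta(\cH,\cX)\le36N\log\Big(1+\frac1{\delta\sqrt N}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It follows the entropy argument for serial encodings \citep{nayak,achkn}, with a noisy classical copy of the amplitudes in place of the quantum system.

At $\delta=2^{-n/\eta}$ the dimension is therefore $\Theta_\eta(n/\delta^\eta)$ for $0<\eta<2$. At $\eta=2$ it is $\Theta(1/\delta^2)$, without the factor $n$.

\subsection{The offline dimension at coarse scales}

The factor $n$ returns when $\delta$ is well above $N^{-1/2}$, and adaptivity is then unnecessary.

\begin{theorem}\label{thm:offline}
For $2N^{-1/2}<\delta\le\frac14$,
\[
\fat_\delta(\cH,\cX)\ge\frac{\log(N\delta^2/4)}{32\,\delta^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:offline}. It combines three known ideas: a random access code that stores its own random seed \citep{antv}, an embedding of $\ell_2$ into $\ell_1$ in the manner of \citet{kashin}, and the duality between shattering and norm inequalities \citep[Corollary~3.2]{ms}.

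The class of all $n$-qubit states has sequential dimension $O(n/\delta^2)$ \citep[Theorem~8]{achkn}. So for fixed $\eta>2$, large $n$ and $2^{-n/\eta}\le\delta\le\frac14$, pure and mixed states both have dimension $\Theta_\eta(n/\delta^2)$, online and offline. In a narrower range of $\delta$, this order can also be obtained by purifying the states of \citet{aaronson07}.

\section{Conclusion and Limitations}

\textbf{Bounds on fat-shattering dimension:} The main theorem of \citet{magr} reduces to counting grid points in a cube, and the count is optimal up to a constant at every scale that their theorem covers. Our upper and lower bounds do not match in the window where $N\delta^2\to\infty$ and $\log(N\delta^2)=o(n)$.

\medskip\noindent
\textbf{Other settings:} Their paper also contains statements on the $L_2$ loss, on noisy feedback and on smoothed adversaries. These rest on separate arguments, and we do not reprove them.

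\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
For any $\theta\in\mathbb R^d$, the unit vector
\[
\ket\psi=\frac1{\sqrt2}\ket0+\frac1{\sqrt{2d}}\sum_{j=1}^de^{i\theta_j}\ket j
\quad\text{has}\quad
h_\psi(E_j)=\frac14\Big|1+\frac{e^{i\theta_j}}{\sqrt d}\Big|^2=\frac14+\frac1{4d}+\frac{\cos\theta_j}{2\sqrt d}.
\]
The $d$ cosines range independently over $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
We use induction on $D$; the case $D=0$ is trivial. If $D\ge1$, some factor $S_j$ has even size. Let $v$ be the midpoint of its two middle elements. Each of the classes
\[
\cG_\pm=\{h\in\cG:\pm(h(E_j)-v)\ge\delta/2\}
\]
gives a $\delta$-grid with $2^{D-1}$ points, and so $\delta$-shatters a tree of depth $D-1$. Joining these two trees under the root $(E_j,v)$ gives a tree of depth $D$ that $\cG$ $\delta$-shatters.
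\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b=\lfloor\log(1+1/(\delta\sqrt d))\rfloor$. Then $(2^b-1)\delta\le1/\sqrt d$, so $I$ contains a set $S$ of $2^b$ points spaced $\delta$ apart. Lemma~\ref{lem:cube} gives a pure state for each of the $2^{db}$ points of $S^d$. By Lemma~\ref{lem:grid}, $\sfat_\delta(\cH,\cX)\ge db$, which is \eqref{eq:main}.

Now let $\delta=2^{-n/\eta}$ and $\alpha=\frac1\eta-\frac12>0$. Since $1/(\delta\sqrt d)>2^{\alpha n}>1$, we have $b\ge\max\{1,\lfloor\alpha n\rfloor\}\ge\alpha n/2$. Also $d\ge N/2=\delta^{-\eta}/2$. Hence $db\ge\frac\alpha4\,n\delta^{-\eta}=\frac{2-\eta}{8\eta}\,n\delta^{-\eta}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:regret}}\label{app:regret}

Let $u$ be uniform on $\{\pm1\}^k$ and let $c\in\mathbb R^k$. The sum $W=\langle c,u\rangle$ has $\EE W^2=\|c\|^2$ and $\EE W^4\le3\|c\|^4$. H\"older's inequality $\EE W^2\le(\EE|W|)^{2/3}(\EE W^4)^{1/3}$ then gives Khintchine's bound
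\begin{equation}\label{eq:khintchine}
\EE|\langle c,u\rangle|\ge\|c\|/\sqrt3 .
\end{equation}

\begin{proof}
Split the rounds into $n$ blocks, each of length at least $\lfloor T/n\rfloor\ge T/(2n)$. In block $j$, use the projector onto the value $1$ of qubit $j$. Let all labels be independent uniform bits, so that every learner has expected loss $T/2$.

Let $W_j$ be the sum of $2y_t-1$ over block $j$. The basis state whose $j$th bit is a majority label of block $j$ has loss $T/2-\frac12\sum_j|W_j|$. By \eqref{eq:khintchine}, the expected regret is at least $\frac n2\sqrt{T/(6n)}=\sqrt{nT/24}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Put $r=1/(\delta\sqrt N)\ge1$. The lower bound follows from \eqref{eq:main}, because $N-1\ge N/2$ and $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

For the upper bound, let $\sigma=\delta/7$, and let $g\in\mathbb C^N$ have independent standard complex Gaussian entries, with $\EE|g_j|^2=1$. For $E\in\cX$ and $\phi\in\mathbb C^N$, define $Q_E(\phi)=\bra\phi E\ket\phi-\sigma^2\Tr E$. For a fixed unit vector $\psi$,
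\[
Q_E(\psi+\sigma g)-h_\psi(E)=2\sigma\operatorname{Re}\bra\psi E\ket g+\sigma^2\big(\bra gE\ket g-\Tr E\big).
\]
Both terms on the right have mean zero. They are uncorrelated, since one is odd in $g$ and the other is even. The variance is therefore
\[
2\sigma^2\|E\psi\|^2+\sigma^4\Tr E^2\le2\sigma^2+N\sigma^4\le3\sigma^2 .
\]
Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr\big[\,|Q_E(\psi+\sigma g)-h_\psi(E)|\ge\delta/2\,\big]\le\tfrac{12}{49}<\tfrac14 .
\end{equation}

Take a $\delta$-shattered tree of depth $T$, and fix a witness $\psi_\epsilon$ for each path. Draw $\epsilon$ uniformly and independently of $g$, and put $\phi=\psi_\epsilon+\sigma g$. The sign of
\[
Q_{\mathbf x_t(\epsilon_{<t})}(\phi)-\mathbf v_t(\epsilon_{<t})
\]
is a function of $\phi$ and $\epsilon_{<t}$. By \eqref{eq:cheb}, applied conditionally on $\epsilon$, it equals $\epsilon_t$ with probability at least $\frac34$. By Fano's inequality, $H(\epsilon_t\mid\phi,\epsilon_{<t})$ is at most the binary entropy of $\frac14$, which is less than $\frac56$. The chain rule now bounds the mutual information from below: $I(\epsilon;\phi)\ge T/6$.

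On the other hand, $\EE\|\phi\|^2=1+N\sigma^2$. A Gaussian maximizes differential entropy for a given second moment, so $\phi$ has entropy at most $N\log(\pi e(\sigma^2+1/N))$. Given $\epsilon$, its entropy is $N\log(\pi e\sigma^2)$. Thus
\[
\frac T6\le I(\epsilon;\phi)\le N\log\Big(1+\frac1{N\sigma^2}\Big)=N\log(1+49r^2).
\]
Finally, $1+49r^2\le(4r)^3\le(1+r)^6$ for $r\ge1$, so $T\le36N\log(1+r)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:offline}}\label{app:offline}

We use two standard inequalities \citep[Lemmas~26.2 and~26.9]{ssbd}. Let $s_1,\dots,s_K$ be independent uniform signs. \emph{Symmetrization} states that, for i.i.d.\ variables $u,u_1,\dots,u_K$ independent of the signs and a bounded class $\mathcal F$,
\[
\EE\sup_{F\in\mathcal F}\Big[\EE F(u)-\frac1K\sum_yF(u_y)\Big]\le\frac2K\,\EE\sup_{F\in\mathcal F}\sum_ys_yF(u_y).
\]
\emph{Contraction}, applied to the absolute value, states that $\EE\sup_{a\in A}\sum_ys_y|a_y|\le\EE\sup_{a\in A}\sum_ys_ya_y$ for every bounded $A\subset\mathbb R^K$.

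\begin{proof}
Let $k$ be the power of two with $\frac1{32\delta^2}<k\le\frac1{16\delta^2}$, and let $K=64k$. Then $k\ge1$, and $\ell=\log(N/K)$ is an integer with $\ell\ge\log(N\delta^2/4)>0$. It suffices to shatter $k\ell$ fixed measurements.

Draw $u_1,\dots,u_K$ independently and uniformly from $\{\pm1\}^k$. The two inequalities give
\[
\EE\sup_{\|c\|=1}\Big[\EE|\langle c,u\rangle|-\frac1K\sum_y|\langle c,u_y\rangle|\Big]
\le\frac2K\,\EE\Big\|\sum_ys_yu_y\Big\|\le2\sqrt{\frac kK}=\frac14 .
\]
By \eqref{eq:khintchine}, we can therefore fix $u_1,\dots,u_K$ so that
\[
\frac1K\sum_y|\langle c,u_y\rangle|\ge\frac1{\sqrt3}-\frac14>\frac14
\qquad\text{for every unit vector }c\in\mathbb R^k .
\]
The left side is the support function of the compact convex set $\{\frac1K\sum_yf(y)u_y:f\in[-1,1]^K\}$. This set thus contains the ball of radius $\frac14$ about the origin. Since $\delta\sqrt k\le\frac14$, it contains $\{\pm\delta\}^k$.

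Write $\mathbb C^N=\mathbb C^K\otimes(\mathbb C^2)^{\otimes\ell}$, and let $Z_j$ be the Pauli $Z$ operator on the $j$th of the last $\ell$ qubits. For $a\in[k]$ and $j\in[\ell]$, define the projector
\[
E_{a,j}=\frac12\Big(\mathbf 1+\sum_yu_y(a)\,\ket y\bra y\otimes Z_j\Big).
\]
Given signs $(\epsilon_{a,j})$, choose for each $j$ a vector $f_j\in[-1,1]^K$ with $\frac1K\sum_yf_j(y)u_y(a)=\delta\epsilon_{a,j}$ for all $a$. The unit vector
\[
\ket\psi=\frac1{\sqrt K}\sum_y\ket y\otimes\bigotimes_{j=1}^\ell
\left(\sqrt{\frac{1+f_j(y)}2}\,\ket0+\sqrt{\frac{1-f_j(y)}2}\,\ket1\right)
\]
satisfies
\[
h_\psi(E_{a,j})=\frac12+\frac1{2K}\sum_yu_y(a)f_j(y)=\frac12+\frac\delta2\,\epsilon_{a,j}.
\]
The $k\ell$ measurements are therefore $\delta$-shattered, with all thresholds equal to $\frac12$.
\end{proof}

\end{document}
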